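\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Helicoidal motions with fixed pitch of the geodesics of a complete oriented three-manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a connected, complete, oriented Riemannian three-manifold and let $\alpha\in\mathbb R$. We consider motions of an oriented geodesic of $M$ that are tangent at every instant to a helicoidal motion with angular speed $\alpha$. For the simply connected space form of curvature $\kappa$, Anarella and Salvai proved that this system is controllable exactly when $\alpha^2\ne\kappa$. We remove the hypothesis on the curvature. Controllability fails if and only if the universal cover of $M$ has a unit vector field with $\nabla_X\xi=\alpha X\times\xi$. This means that the cover splits off a line ($\alpha=0$), or is Sasakian with the scale and orientation prescribed by $\alpha\neq0$. Controllability holds as soon as the admissible velocities at a single geodesic span all directions. The proof of this rests on a Sasakian counterpart of the rank rigidity theorem of Bettiol and Schmidt.

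In the controllable case, any two oriented geodesics are joined by one smooth admissible curve, and also by a chain of exact helicoids whose number is bounded in terms of $M$ and $\alpha$. The least such bound is $2$ for the unit sphere with $\alpha\ne\pm1$, and $3$ for hyperbolic space.
\end{abstract}

\section{Introduction}

Let a straight line of $\mathbb R^3$ slide with unit speed along an axis that it meets at a right angle, while it turns about that axis with constant angular speed $\alpha$. It sweeps out a helicoid. Parallel transport gives a meaning to this motion in any oriented Riemannian three-manifold. Informally, our question is whether an oriented geodesic can be steered to any other one by a motion that agrees to first order, at each instant, with a motion of this kind.

Anarella and Salvai \cite{AS} introduced the problem and solved it for $\mathbb R^3$, $S^3$ and $H^3$. If $\kappa$ denotes the curvature, their Theorem 8 says that three conditions are equivalent: any two oriented geodesics are joined by a piecewise admissible curve; $\alpha^2\ne\kappa$; and the admissible velocities at a geodesic lie in no affine hyperplane. Later, Hulett, Moas and Salvai \cite{HMS} studied screw motions of a rigid body in a family of symmetric spaces, and Salvai \cite{Sa} studied them in quotients of the space forms. All these works rely on a transitive group of isometries of the universal cover.

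Our main result, Theorem \ref{main}, extends the three equivalences to every connected, complete, oriented Riemannian three-manifold $M$. The only obstruction to controllability is a unit vector field $\xi$ on the universal cover with $\nabla_X\xi=\alpha X\times\xi$. When it is present, we determine the reachable sets. When it is absent, we get more than piecewise controllability: one smooth admissible curve suffices, and it can be taken real analytic if $M$ is.

The delicate implication concerns the third condition. It fails at a geodesic exactly when that geodesic carries a nonzero normal Jacobi field of constant length turning with angular speed $\alpha$. Theorem \ref{rigidity} asserts that if this happens along every geodesic, then $\xi$ exists on the whole universal cover. For $\alpha=0$ this is the rank rigidity theorem of Bettiol and Schmidt \cite[Theorem A]{BS}. For $\alpha\ne0$ it is a characterization of Sasakian three-manifolds which, as far as we know, is new. Our proof treats all values of $\alpha$ at once.

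The main tool is a classical metric connection with skew torsion. On $\mathbb R^3$ it is Cartan's spiral staircase, and on a Sasakian manifold it is the connection considered by Friedrich and Ivanov \cite{FI}. In constant curvature its horizontal distribution is the screw distribution of \cite{HMS,Sa}. Holonomy, with Sasakian structures as obstructions, also governs a different control problem, that of a manifold rolling on a sphere \cite{CGKM}.

Section \ref{Kendall} deals with the \textbf{Kendall number}, that is, the least $n$ such that any two oriented geodesics are joined by at most $n$ exactly helicoidal pieces. In \cite{AS} it was shown to be $3$ for $\mathbb R^3$ with $\alpha\ne0$. By Theorem \ref{main} it is finite whenever the system is controllable. We compute it for the other two space forms and show that it has no bound independent of the manifold.

\section{The $\alpha$-helicoidal control system of a three-manifold}

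Throughout, $M$ is a connected, complete, oriented, smooth Riemannian three-manifold, with Levi-Civita connection $\nabla$, cross product $\times$ and universal cover $\widetilde M$. We write $\gamma_v$ for the geodesic with initial velocity $v$. Let $\mathcal G$ be the set of classes $[\sigma]$ of unit speed geodesics $\sigma:\mathbb R\to M$ modulo translations of the parameter. The first definition is that of \cite{AS}, read in $M$.

\begin{definition}\label{hel}
Let $\sigma$ be a unit speed geodesic, let $s_o\in\mathbb R$ and let $A$ be a unit vector orthogonal to $\sigma'(s_o)$. Let $V_t$ and $B_t$ be the parallel fields along $\gamma_A$ with initial values $\sigma'(s_o)$ and $A\times\sigma'(s_o)$. The \textbf{$\alpha$-helicoidal curve} with initial ray $[\sigma]$ and axis $\gamma_A$ is
\[
t\mapsto[\gamma_{v(t)}],\qquad v(t)=\cos(\alpha t)V_t+\sin(\alpha t)B_t .
\]
\end{definition}

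Replacing $A$ by $-A$ reverses the parameter of this curve, so helicoidal pieces may be run in either direction.

In general $\mathcal G$ is not a manifold. The role of its tangent space at $[\sigma]$ is played by the four dimensional space $\mathcal J_\sigma$ of Jacobi fields along $\sigma$ orthogonal to $\sigma'$. The Jacobi field of the variation in Definition \ref{hel} has value $A$ and covariant derivative $\alpha A\times\sigma'(s_o)$ at $s_o$. Hence the initial velocities of the $\alpha$-helicoidal curves form the set
\[
\mathcal A^\alpha_\sigma=\{J\in\mathcal J_\sigma:\ \|J(s)\|=1\text{ and }J'(s)=\alpha J(s)\times\sigma'(s)\text{ for some }s\}.
\]

\begin{definition}
A curve in $\mathcal G$ is \textbf{$\alpha$-admissible} if it can be written as $t\mapsto[\gamma_{v(t)}]$, where $v$ is a smooth curve of unit vectors such that, for each $t$, the normal component of the Jacobi field $s\mapsto\partial_t\gamma_{v(t)}(s)$ belongs to $\mathcal A^\alpha_{\gamma_{v(t)}}$. It is real analytic if $v$ can be chosen so. The system is \textbf{controllable} if any two elements of $\mathcal G$ are joined by a finite concatenation of $\alpha$-admissible curves.
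\end{definition}

For $\mathbb R^3$, $S^3$ and $H^3$, the unit tangent bundle fibers over the manifold $\mathcal G$, and this is precisely the control system of \cite{AS}.

\begin{definition}
An \textbf{$\alpha$-Hopf field} is a unit vector field $\xi$ such that $\nabla_X\xi=\alpha X\times\xi$ for all $X$.
\end{definition}

Such a field is Killing. A $0$-Hopf field is parallel, so by de Rham's theorem $\widetilde M$ has one if and only if it is the Riemannian product of a surface and a line. For $\alpha\neq0$, the equation says that $\xi/|\alpha|$ is the Reeb field of a Sasakian structure for the metric multiplied by $\alpha^2$, with the orientation determined by the sign of $\alpha$.

A subset of a vector space is \textbf{substantial} if it lies in no proper affine subspace. Our main result is the following.

\begin{theorem}\label{main}
Let $M$ be a connected, complete, oriented Riemannian three-manifold and let $\alpha\in\mathbb R$. The following are equivalent.

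\smallskip
\emph{a)} The $\alpha$-helicoidal system of $M$ is controllable.

\smallskip
\emph{b)} There is no $\alpha$-Hopf field on $\widetilde M$.

\smallskip
\emph{c)} For some unit speed geodesic $\sigma$, the set $\mathcal A^\alpha_\sigma$ is substantial in $\mathcal J_\sigma$.

\smallskip
\emph{d)} Any two oriented geodesics are joined by a single $\alpha$-admissible curve, which can be taken real analytic if $M$ and its metric are real analytic.

\smallskip
\emph{e)} There exists $n$ such that any two oriented geodesics are joined by at most $n$ pieces of $\alpha$-helicoidal curves.

\smallskip
Moreover, if these conditions fail, two oriented geodesics are joined by a piecewise $\alpha$-admissible curve if and only if they have lifts $\sigma,\rho$ to $\widetilde M$ with $\langle\xi,\sigma'\rangle=\langle\xi,\rho'\rangle$ for every $\alpha$-Hopf field $\xi$ on $\widetilde M$ \emph{(}both sides are constant\emph{)}. In that case they are also joined by a single $\alpha$-admissible curve, and by finitely many $\alpha$-helicoidal pieces.
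\end{theorem}

In (c), ``some'' cannot be replaced by ``every''; see Example \ref{examples} (c). The theorem shows that controllability can be forced by the curvature at one point, or by the topology alone.

\begin{corollary}\label{cor}
Let $M$ be as in Theorem \ref{main}.

\smallskip
\emph{a)} If at some point the Ricci eigenvalues are not of the form $2\alpha^2,\mu,\mu$, then the $\alpha$-helicoidal system is controllable.

\smallskip
\emph{b)} Unless $M$ has constant positive curvature, the system is controllable for all $\alpha$ with at most one exception.

\smallskip
\emph{c)} If $M$ is closed and has no Seifert fibered finite cover, then the system is controllable for every metric on $M$ and every $\alpha$.
\end{corollary}

\subsection{The connection $D$}

We fix $\alpha$ and put
\[
D_XY=\nabla_XY-\alpha X\times Y .
\]
This connection is metric, so it preserves the cross product. It has the same geodesics as $\nabla$. The $\alpha$-Hopf fields are the $D$-parallel unit fields, and the field $v(t)$ of Definition \ref{hel} is $D$-parallel along the axis.

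We use the convention $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. In dimension three,
\[
R(X,Y)Z=Z\times E_0(X\times Y),\qquad E_0=\tfrac12\operatorname{scal}\cdot\operatorname{Id}-\operatorname{Ric}.
\]
Since $\nabla$ is torsion free and $\times$ is $\nabla$-parallel, the Jacobi identity for $\times$ gives $R^D(X,Y)Z=R(X,Y)Z+\alpha^2(X\times Y)\times Z$. That is,
\begin{equation}\label{curv}
R^D(X,Y)Z=Z\times E(X\times Y),\qquad E=E_0-\alpha^2\operatorname{Id}.
\end{equation}
The tensor $E$ is symmetric, and it vanishes identically if and only if $M$ has constant curvature $\alpha^2$. Taking traces and using the contracted Bianchi identity, we get
\begin{equation}\label{ric}
\operatorname{Ric}=(2\alpha^2+\operatorname{tr}E)\operatorname{Id}-E,\qquad\operatorname{div}E=0 .
\end{equation}
An $\alpha$-Hopf field $\xi$ is annihilated by $R^D$. By (\ref{curv}), on its domain we then have
\begin{equation}\label{rankone}
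E=f\,\langle\cdot,\xi\rangle\,\xi,\qquad f=\operatorname{tr}E .
\end{equation}

\subsection{The sets $\mathcal A^\alpha_\sigma$}

\begin{lemma}\label{subst}
For a unit speed geodesic $\sigma$, the following are equivalent.

\emph{a)} The set $\mathcal A^\alpha_\sigma$ is not substantial.

\emph{b)} Some nonzero $K\in\mathcal J_\sigma$ satisfies $K'=\alpha\sigma'\times K$, that is, $K$ is $D$-parallel.

\emph{c)} There is a $D$-parallel unit field $N\perp\sigma'$ along $\sigma$ with $\sigma'\times EN=0$.
\end{lemma}

\begin{proof}
Since $\mathcal A^\alpha_\sigma=-\mathcal A^\alpha_\sigma$, its affine hull is its linear span. The Wronskian $\omega(J,K)=\langle J,K'\rangle-\langle J',K\rangle$ is constant along $\sigma$ and is a nondegenerate form on $\mathcal J_\sigma$. So (a) holds if and only if some $K\ne0$ is $\omega$-orthogonal to $\mathcal A^\alpha_\sigma$. If $J'(s)=\alpha J(s)\times\sigma'(s)$, then
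\[
\omega(J,K)=\langle J(s),K'(s)-\alpha\sigma'(s)\times K(s)\rangle .
\]
As $s$ and the unit normal vector $J(s)$ are arbitrary, (a) is equivalent to (b).

A $D$-parallel normal field $K$ satisfies $K''=-\alpha^2K$, and hence
\[
K''+R(K,\sigma')\sigma'=\sigma'\times E(K\times\sigma').
\]
Normalizing $K$ and putting $N=K\times\sigma'$, we see that (b) is equivalent to (c).
\end{proof}

\begin{lemma}\label{integral}
If $\xi$ is an $\alpha$-Hopf field on $M$, then $\langle\xi,\sigma'\rangle$ is constant along each unit speed geodesic $\sigma$. The resulting function on $\mathcal G$ is constant on $\alpha$-admissible curves.
\end{lemma}

\begin{proof}
Both $\xi$ and $\sigma'$ are $D$-parallel along $\sigma$, which gives the first assertion. A variation of $\sigma$ by unit speed geodesics has Jacobi field $J+c\sigma'$, with $J\in\mathcal J_\sigma$ and $c$ constant. The derivative of $\langle\xi,\sigma'\rangle$ under this variation is
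\[
\alpha\langle J\times\xi,\sigma'\rangle+\langle\xi,J'\rangle=\langle\xi,J'-\alpha J\times\sigma'\rangle .
\]
It may be evaluated at any point of $\sigma$, so it vanishes when $J\in\mathcal A_\sigma^\alpha$.
\end{proof}

\subsection{Rigidity when no set $\mathcal A^\alpha_\sigma$ is substantial}

\begin{theorem}\label{rigidity}
Let $M$ be a connected, complete, oriented Riemannian three-manifold and let $\alpha\in\mathbb R$. Then $\widetilde M$ has an $\alpha$-Hopf field if and only if every unit speed geodesic $\sigma$ of $M$ carries a nonzero normal Jacobi field $K$ with $K'=\alpha\sigma'\times K$.
\end{theorem}

We first construct the field, up to sign, on the open set where $E\neq0$. This set may be disconnected, and the main point is that its components fit together across the region where $D$ is flat. That division of the problem, and the eigenvalue argument in Step 1, follow \cite{BS}. The evolution equations in Step 2 are of the kind used in \cite{SW}. Steps 3 to 5 take the place of the decompositions into totally geodesic flat surfaces used in \cite{BS}.

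\medskip

\begin{proof}
Suppose that $\xi$ is an $\alpha$-Hopf field on $\widetilde M$. Along any geodesic $\sigma$ of $\widetilde M$, choose a $D$-parallel unit field $N$ orthogonal to $\sigma'$ and $\xi$. By (\ref{rankone}), $EN=0$, so Lemma \ref{subst} provides $K$, which we project to $M$.

For the converse, let $U=\{p\in M:E_p\ne0\}$. If $U$ is empty, then $D$ is flat and $\widetilde M$ has $D$-parallel unit fields. So we assume that $U\neq\emptyset$.

\smallskip
\emph{Step 1: $E$ has rank one on $U$.} Each geodesic $\sigma$ carries a field $N$ as in Lemma \ref{subst} (c). If $\sigma'(0)$ is an eigenvector of $E$, then $EN(0)$ is both orthogonal and proportional to $\sigma'(0)$, so it vanishes. Thus $E$ is singular on $\sigma'(0)^\perp$. Applying this to each vector of an orthonormal eigenbasis, we find that the product of any two of the three eigenvalues is zero.

Consequently $U=\{f\ne0\}$, where $f=\operatorname{tr}E$, and the image of $E$ is a smooth line field $L$ on $U$. If $\xi$ is a local unit section of $L$, then (\ref{rankone}) holds. Along any geodesic we have $\langle EN,N\rangle=0$, so $N\perp L$ at all points of $U$. If $\sigma(0)\in U$ and $\sigma'(0)\notin L$, this forces $N(0)$ to be proportional to $\xi\times\sigma'(0)$. We have proved:

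\begin{quote}
$(*)$ If $\sigma(0)\in U$, the $D$-parallel field along $\sigma$ with initial value $\xi\times\sigma'(0)$ is orthogonal to $L$ whenever $\sigma(s)\in U$.
\end{quote}

\emph{Step 2: $D\xi=0$ on $U$.} Differentiating $(*)$ at $s=0$ gives $\langle D_v\xi,\xi\times v\rangle=0$ for all $v$. Put $v=w+c\xi$, with $w\perp\xi$ and $c$ arbitrary. Since $D_v\xi\perp\xi$, we obtain $D_\xi\xi=0$ and $D_w\xi\in\mathbb Rw$. Hence there is a smooth function $\lambda$ such that
\[
\nabla_\xi\xi=0,\qquad\nabla_w\xi=\lambda w+\alpha\,w\times\xi\quad\text{for }w\perp\xi .
\]
It follows that $\operatorname{div}\xi=2\lambda$ and $\operatorname{tr}\big((\nabla\xi)^2\big)=2\lambda^2-2\alpha^2$. Also, $\operatorname{Ric}(\xi,\xi)=2\alpha^2$ by (\ref{ric}). The traced Riccati equation
\[
\xi(\operatorname{div}\xi)+\operatorname{tr}\big((\nabla\xi)^2\big)+\operatorname{Ric}(\xi,\xi)=0
\]
and the identity $\operatorname{div}E=0$ therefore become
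\begin{equation}\label{ode}
\xi(\lambda)=-\lambda^2,\qquad\xi(f)=-2\lambda f .
\end{equation}

Suppose that $\lambda(p)\ne0$. Changing the sign of $\xi$ if necessary, we write $\lambda(p)=-1/T$ with $T>0$. Let $\gamma=\gamma_{\xi(p)}$ and let $[0,b)$ be the maximal interval on which $\gamma$ stays in $U$. The integral curves of $L$ are geodesics, so $\gamma$ is tangent to $L$ on $[0,b)$ and we may take $\xi=\gamma'$ there. By (\ref{ode}),
\[
\lambda(\gamma(t))=\frac1{t-T},\qquad f(\gamma(t))=\frac{f(p)\,T^2}{(T-t)^2}.
\]
The first formula gives $b\le T$. By completeness, $\gamma(b)$ exists. It is not in $U$, so $f(\gamma(b))=0$. This is impossible, because $|f(\gamma(t))|\ge|f(p)|>0$ on $[0,b)$. Thus $\lambda=0$, that is, $D\xi=0$.

\smallskip
\emph{Step 3: $D$-parallel transport along a geodesic segment with both endpoints in $U$ takes $L$ to $L$.} Let $\sigma(0)\in U$. By continuity we may assume that $\sigma'(0)\notin L$. Let $\varphi(s,t)$ be any variation of $\sigma$ by unit speed geodesics. For small $t$, let $N(s,t)$ be the unit field that is $D$-parallel in $s$ and is a positive multiple of $\xi\times\partial_s\varphi$ at $s=0$. The field $N=N(\cdot,0)$ does not depend on the variation. Put $W=D_tN|_{t=0}$. By (\ref{curv}),
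\[
D_sW=R^D(\sigma',\partial_t\varphi)N=N\times E(\sigma'\times\partial_t\varphi).
\]

If $\sigma(s)\notin U$, then $D_sW(s)=0$. If $\sigma(s)\in U$, then $D_sW(s)$ is a multiple of $N\times\xi$. So is $W(s)$ in that case. Indeed, $W\perp N$ since $N(s,t)$ has unit length, and differentiating $(*)$ in $t$ gives $W\perp\xi$, by Step 2.

Therefore, for the fields $W_1,W_2$ of any two variations, possibly equal,
\[
W_1\times D_sW_2=0\quad\text{on all of }\mathbb R .
\]
Thus $W_1\times W_2$ is $D$-parallel. It vanishes at $s=0$, and so it vanishes identically.

Given $s_o$, consider the variation with $\varphi(s_o,t)=\sigma(s_o)$ and
\[
\partial_s\varphi(s_o,t)=\cos t\ \sigma'(s_o)+\sin t\ N(s_o).
\]
Differentiating $\langle N(s_o,t),\partial_s\varphi(s_o,t)\rangle=0$ gives $\langle W(s_o),\sigma'(s_o)\rangle=-1$, so $W(s_o)\neq0$.

Hence, for every $s$, the vectors $W(s)$ of all variations span a line $\Lambda(s)$. Locally $\Lambda$ is spanned by a nonvanishing field $W$ with $W\times D_sW=0$, so $\Lambda$ is $D$-parallel. Then $N\times\Lambda$ is a $D$-parallel line field along the whole of $\sigma$. It equals $L$ whenever $\sigma(s)\in U$, which proves the claim.

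\smallskip
\emph{Step 4: on a small convex ball $\mathcal B$ meeting $U$ there is a $D$-parallel unit field $\eta_{\mathcal B}$ that spans $L$ on $\mathcal B\cap U$.} Take $p\in\mathcal B\cap U$ and define $\eta=\eta_{\mathcal B}$ by $D$-parallel transport of $\xi(p)$ along the geodesics in $\mathcal B$ issuing from $p$. By Step 3, $\eta$ spans $L$ on $\mathcal B\cap U$. By (\ref{curv}), $R^D(\cdot,\cdot)\eta=0$ on all of $\mathcal B$. For a variation $\varphi(s,t)=\exp_p(s\,w(t))$ in $\mathcal B$ we then have $D_sD_t\eta=0$, and $D_t\eta=0$ at $s=0$. Hence $D_t\eta=0$, and so $D\eta=0$.

\smallskip
\emph{Step 5: continuation.} Fix $p\in U$. Let $\sigma$ be a unit speed geodesic with $\sigma(0)=p$, and let $\eta(s)$ be the $D$-parallel transport of $\xi(p)$ along $\sigma$. We claim that each $\eta(s)$ extends to a $D$-parallel field near $\sigma(s)$.

If $\sigma(s)\notin\overline U$, this holds because $D$ is flat near $\sigma(s)$. Otherwise, let $\mathcal B$ be a small convex ball about $\sigma(s)$. Choose unit speed geodesics $\sigma_k$ with $\sigma_k(s)\in\mathcal B\cap U$ and $\sigma_k'(s)\to\sigma'(s)$. For large $k$ we also have $\sigma_k(0)\in U$. By Step 3, transport along $\sigma_k$ takes $L(\sigma_k(0))$ to $\mathbb R\,\eta_{\mathcal B}(\sigma_k(s))$. In the limit, $\eta(s)=\pm\eta_{\mathcal B}(\sigma(s))$, and the claim follows.

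Consider the space of germs of $D$-parallel unit fields on $M$, with the sheaf topology. It is Hausdorff, since a parallel field on a connected open set is determined by one of its values. Let $\widehat M$ be the connected component of the germ $\hat p$ of $\xi$ at $p$. We give it the metric for which the projection $\widehat M\to M$ is a local isometry.

By the claim, every geodesic from $p$ lifts for all time to a geodesic from $\hat p$. By the Hopf--Rinow theorem $\widehat M$ is complete, and so $\widehat M\to M$ is a covering. Evaluating each germ at its base point defines an $\alpha$-Hopf field on $\widehat M$, which lifts to $\widetilde M$.
\end{proof}

\subsection{Reachable sets}

Let $P$ be the bundle of orientation preserving linear isometries $u:\mathbb R^3\to T_pM$. For $a\in\mathbb R^3$, let $H_a$ be the vector field on $P$ whose value at $u$ is the $D$-horizontal lift of $u(a)$. Its flow $\Phi^a_t$ transports $u$ along $\gamma_{u(a)}$, so it is complete. A \textbf{holonomy bundle} is the set of frames obtained from a given one by $D$-parallel transport along piecewise smooth paths.

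We use Sussmann's Orbit Theorem \cite{Su} in the following form (see \cite[Chapter 5]{AgS}). Let $G$ be the group generated by the flows of a family of complete smooth vector fields. Each orbit of $G$ is a connected immersed submanifold on which these flows act smoothly. Its tangent spaces are spanned by the fields $g_*X$, with $g\in G$ and $X$ in the family.

\begin{lemma}\label{frames}
Fix a basis $\mathfrak b$ of $\mathbb R^3$. The orbits of $\{H_b:b\in\mathfrak b\}$ are the holonomy bundles. If $u,u'$ lie in one of them, $Q$, there exist $b_1,\dots,b_k\in\mathfrak b$ and $\tau^*\in(\mathbb R\setminus\{0\})^k$ such that the map
\[
F:\mathbb R^k\to Q,\qquad F(\tau)=\Phi^{b_k}_{\tau_k}\circ\dots\circ\Phi^{b_1}_{\tau_1}(u),
\]
sends $\tau^*$ to $u'$ and is a submersion at $\tau^*$.
\end{lemma}

\begin{proof}
Since $H_a$ is linear in $a$, every $H_a$ is tangent to the orbits. A smooth horizontal curve solves an equation $\dot u=H_{a(t)}(u)$. By uniqueness of solutions it stays locally, hence globally, in one orbit. As the flow lines are horizontal, the first assertion follows.

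Choose $g_i\in G$ and $c_i\in\mathfrak b$, for $1\le i\le m=\dim Q$, such that the vectors $(g_{i*}H_{c_i})(u')$ form a basis of $T_{u'}Q$. Write $u'=g(u)$ with $g\in G$. Then
\[
(t_1,\dots,t_m)\mapsto(g_m\Phi^{c_m}_{t_m}g_m^{-1})\cdots(g_1\Phi^{c_1}_{t_1}g_1^{-1})\,g(u)
\]
has rank $m$ at $0$. Expand $g$ and the $g_i^{\pm1}$ as products of flows, and regard all the times as variables. Finally, replace each factor whose time at the base point is $0$ by two factors of the same flow, with times $1$ and $-1$.
\end{proof}

\begin{proposition}\label{reach}
For unit tangent vectors $v,w$ of $M$, the following are equivalent.

\emph{a)} A piecewise $\alpha$-admissible curve joins $[\gamma_v]$ to $[\gamma_w]$.

\emph{b)} There are lifts $\tilde v,\tilde w$ to $\widetilde M$ with $\langle\xi,\tilde v\rangle=\langle\xi,\tilde w\rangle$ for every $\alpha$-Hopf field $\xi$ on $\widetilde M$.

\emph{c)} The vector $w$ is the $D$-parallel transport of $v$ along a piecewise smooth path.

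\emph{d)} Finitely many $\alpha$-helicoidal pieces join $[\gamma_v]$ to $[\gamma_w]$.

\emph{e)} One $\alpha$-admissible curve, real analytic if $M$ and its metric are, joins $[\gamma_v]$ to $[\gamma_w]$.
\end{proposition}

\begin{proof}
We begin with an observation. Let $u(t)$ be a smooth solution of $\dot u=H_{a(t)}(u)$, with $a=(a_1,a_2,a_3)$. The normal Jacobi field of the variation $\gamma_{u(t)e_1}$ satisfies
\[
J(0)=u(0,a_2,a_3),\qquad J'(0)=\alpha\,u(a)\times u(e_1)=\alpha J(0)\times u(e_1).
\]
Hence, if $a$ takes values in $\Omega=\mathbb R^3\setminus\mathbb Re_1$, the curve $[\gamma_{u(t)e_1}]$ is $\alpha$-admissible once it is reparametrized so that $a_2^2+a_3^2=1$. In particular, taking $a=e_2$, the $\alpha$-helicoidal curves are admissible. So both (d) and (e) imply (a).

If (a) holds, we lift the curve to $\widetilde M$ piece by piece and apply Lemma \ref{integral} there. This gives (b).

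Assume (b). Transporting $\tilde v$ along a path, we may suppose that $\tilde v$ and $\tilde w$ have the same foot point. The holonomy group of $D$ on $\widetilde M$ at that point is a connected Lie subgroup of $SO(3)$ \cite[Chapter II]{KN}. So it is trivial, the group of rotations about an axis, or $SO(3)$. Its fixed unit vectors are the values of the $\alpha$-Hopf fields. In each of the three cases, two unit vectors with the same projection onto the fixed subspace lie in the same orbit. This gives (c).

Assume (c). There are frames $u,u'$ in one holonomy bundle $Q$ with $u(e_1)=v$ and $u'(e_1)=w$. Under the map $u\mapsto[\gamma_{u(e_1)}]$, the flow lines of $H_{e_1}$ become constant, and those of $H_{e_2}$ and $H_{e_3}$ become $\alpha$-helicoidal curves. Thus Lemma \ref{frames}, for the canonical basis, gives (d).

To obtain (e) we smooth the control, by a standard fixed point argument (compare \cite{GS}), taking care to remain in $\Omega$. Apply Lemma \ref{frames} to the basis $\{e_1+e_2,e_2,e_3\}\subset\Omega$. Let $C\subset\mathbb R^k$ be a small closed disc of dimension $\dim Q$, centered at $\tau^*$, on which $F$ is an embedding. By Brouwer's theorem, every continuous map $C\to Q$ uniformly close enough to $F|_C$ takes the value $u'$.

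Let $a^0:[0,k]\to\Omega$ be a step function equal to $\tau_j^*b_j$ on $(j-1,j)$. The set $\Omega$ is open and connected. So, for $0<\varepsilon<1/3$, we can modify $a^0$ in the $\varepsilon$-neighborhoods of the integers to get smooth maps $a^\varepsilon:[0,k]\to\Omega$, bounded uniformly in $\varepsilon$. Choose smooth functions $\chi_j$ with integral $1$ and support in $(j-\frac23,j-\frac13)$, and put
\[
a^{\varepsilon,\tau}=a^\varepsilon+\sum_{j=1}^k(\tau_j-\tau_j^*)\chi_jb_j,\qquad\tau\in C,\quad 0\le\varepsilon<\tfrac13 .
\]
If $C$ is small enough, all these controls take values in $\Omega$.

Let $F_\varepsilon(\tau)$ be the endpoint of the trajectory in $Q$ that starts at $u$ and has control $a^{\varepsilon,\tau}$. Then $F_0=F|_C$. As $\varepsilon\to0$, the controls remain bounded and tend to $a^{0,\tau}$ in $L^1$, uniformly in $\tau$. So $F_\varepsilon$ is defined and continuous on $C$ for small $\varepsilon$, and it converges uniformly to $F_0$. Hence $F_\varepsilon(\tau)=u'$ for some $\varepsilon>0$ and $\tau\in C$. The initial observation then gives the required admissible curve.

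In the analytic case, fix a sufficiently small $\varepsilon>0$ and replace $a^\varepsilon$ and the $\chi_j$ by uniformly close polynomials. The controls still take values in $\Omega$, and the endpoint map is still close to $F|_C$. Both the resulting trajectory and its reparametrization are analytic.
\end{proof}

\subsection{Proofs of the main theorem and its corollary}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{subst} and Theorem \ref{rigidity} show that (b) and (c) are equivalent. Proposition \ref{reach} gives the last assertion of the theorem, and it shows that (b) implies (d). Each of (d) and (e) implies (a).

Next we show that (a) implies (b). Suppose that $\widetilde M$ has an $\alpha$-Hopf field $\xi$. Fix a unit vector $\tilde v$ and let
\[
S=\{\tilde w\in T^1\widetilde M:\langle\xi,\tilde w\rangle=\langle\xi,\tilde v\rangle\}.
\]
By Lemma \ref{integral}, every geodesic reachable from the projection of $\gamma_{\tilde v}$ has a lift whose velocities lie in $S$. If the system were controllable, the countably many translates of $S$ by deck transformations would cover $T^1\widetilde M$. This is impossible, since $S$ has measure zero.

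It remains to prove that (b) implies (e). Under (b), the holonomy group of $D$ on $\widetilde M$ fixes no unit vector, so it is $SO(3)$. Thus $P$ is a single holonomy bundle, which as an orbit must have full dimension. Fix a frame $u$ over a point $p$, and put $\ell_o=[\gamma_{u(e_1)}]$. By Lemma \ref{frames}, each frame has a neighborhood whose points are reached from $u$ with a fixed number of flows of $H_{e_1},H_{e_2},H_{e_3}$. The frames over the closed ball of radius $1$ about $p$ form a compact set. Hence there is $n_o$ such that every geodesic meeting this ball is joined to $\ell_o$ by at most $n_o$ helicoidal pieces.

Now let $\sigma$ be a geodesic that misses the ball, and put $\delta=\inf_sd(p,\sigma(s))$. Choose $s_k$ such that $d(p,\sigma(s_k))\to\delta$ and $\sigma'(s_k)$ converges to a unit vector $v$, say at $q$. The geodesic $\gamma_v(s)=\lim\sigma(s_k+s)$ stays at distance at least $\delta$ from $p$, with equality at $s=0$. By the first variation formula, a minimizing geodesic from $q$ to $p$ has unit initial velocity $A\perp v$. Choose unit vectors $A_k\perp\sigma'(s_k)$ converging to $A$. Then $\gamma_{A_k}(\delta)\to p$. So, for large $k$, one helicoidal piece with axis $\gamma_{A_k}$ takes $[\sigma]$ to a geodesic meeting the ball. Therefore (e) holds with $n=2n_o+2$.
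\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose that the system is not controllable for the value $\alpha$, and let $\xi$ be an $\alpha$-Hopf field on $\widetilde M$.

a) By (\ref{ric}) and (\ref{rankone}), the Ricci eigenvalues at every point are $2\alpha^2$, $2\alpha^2+f$, $2\alpha^2+f$.

b) By (\ref{rankone}), $\alpha^2$ is an eigenvalue of $E_0$ of multiplicity at least two. So a second exceptional value can only be $-\alpha$, with $\alpha\ne0$, and it gives the same tensor $E$. If $E\neq0$ on a connected open set, the two Hopf fields agree there up to sign. Then $\alpha X\times\xi=-\alpha X\times\xi$ for all $X$, which is absurd. So $E=0$, and $M$ has constant curvature $\alpha^2>0$.

c) Let $M$ be closed. If $E=0$, then $M$ is finitely covered by $S^3$ or, by Bieberbach's theorem, by a torus. Both are Seifert fibered. Otherwise, (\ref{rankone}) shows that $\xi$ is unique up to sign, so it descends to a cover $M'$ of $M$ of degree at most two. There it is a Killing field without zeros, and the closure of its flow in the isometry group is a torus. A rational element of the Lie algebra of this torus, close enough to $\xi$, generates a circle action without fixed points. Its orbits form a Seifert fibration of $M'$.
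\end{proof}

\subsection{Examples}

\begin{example}\label{examples}\rm
a) On the simply connected space form of curvature $\kappa$ we have $E=(\kappa-\alpha^2)\operatorname{Id}$. So $\alpha$-Hopf fields exist exactly when $\alpha^2=\kappa$. In that case each unit vector $v$ extends to one such field, and the geodesics reachable from $[\gamma_v]$ are its integral curves. Since the orientation preserving isometries act transitively on $\mathcal G$, we recover the equivalences of \cite[Theorem 8]{AS}.

\smallskip
b) Consider $S^2\times\mathbb R$, $H^2\times\mathbb R$, the Heisenberg group, $\widetilde{SL}_2(\mathbb R)$ and the non-round Berger spheres, with their standard metrics. The vertical unit field satisfies $\nabla_X\xi=\tau X\times\xi$, where the constant $\tau$ is the bundle curvature. By Corollary \ref{cor} (b), the system is controllable exactly when $\alpha\ne\tau$. For $\alpha=\tau$, two oriented geodesics can be joined if and only if they make the same angle with $\xi$. The geometry Sol has Ricci eigenvalues $-2,0,0$, so its system is controllable for every $\alpha$.

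\smallskip
c) Let $h$ be a smooth function on $\mathbb R^3$, supported in the unit ball and equal to $|x|^2$ near the origin. For $\varepsilon>0$ let $g_\varepsilon=e^{2\varepsilon h}g_0$, where $g_0$ is the Euclidean metric. All sectional curvatures at the origin equal $-4\varepsilon$, so the system is controllable for every $\alpha$ by Corollary \ref{cor} (a). However, $\mathcal A^0_\sigma$ is not substantial when $\sigma$ is a straight line missing the unit ball.
\end{example}

\section{Kendall's problem for $\alpha$-helicoidal curves}\label{Kendall}

Let $k(M,\alpha)$ be the Kendall number, that is, the least $n$ in Theorem \ref{main} (e). By \cite[Subsection 3.1]{AS}, $k(\mathbb R^3,\alpha)=3$ for $\alpha\ne0$. We first treat the other two space forms.

\subsection{Kendall's problem in the sphere}

\begin{proposition}
If $\alpha\ne\pm1$, then $k(S^3,\alpha)=2$.
\end{proposition}

\begin{proof}
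Put $a=|1+\alpha|$ and $b=|1-\alpha|$, both positive. By \cite[Subsection 2.3]{AS}, $\mathcal G$ can be identified with $S^2\times S^2$ in such a way that $SO(4)$ acts as $SO(3)\times SO(3)$, and one $\alpha$-helicoidal curve becomes a pair of geodesics with speeds $a$ and $b$. All $\alpha$-helicoidal curves are congruent under $SO(4)$, so they are exactly the pairs of geodesics with these speeds.

By the spherical law of cosines, $x,x'\in S^2$ are joined by two consecutive geodesic arcs of lengths $a|t_1|$ and $a|t_2|$ if and only if $\langle x,x'\rangle$ lies between $\cos a(t_1+t_2)$ and $\cos a(t_1-t_2)$. The same holds in the second factor, with $b$ in place of $a$. The numbers $t_1+t_2$ and $t_1-t_2$ can be prescribed independently.

Let $c(t)=(\cos at,\cos bt)$. It follows that two pieces join $(x,y)$ to $(x',y')$ whenever the point $(\langle x,x'\rangle,\langle y,y'\rangle)$ lies in a rectangle with sides parallel to the axes and two opposite vertices on $c$. The points
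\[
c(0)=(1,1),\qquad c(\pi/a)=(-1,r),\qquad c(\pi/b)=(r',-1)
\]
give the rectangles
\[
[-1,1]\times[r,1],\qquad[r',1]\times[-1,1],\qquad[-1,r']\times[-1,r],
\]
which cover $[-1,1]^2$. So two pieces always suffice. One piece does not, because the image of $c$ is not the whole square.
\end{proof}

\subsection{Kendall's problem in hyperbolic space}

We write $-\ell$ for the geodesic $\ell$ with the opposite orientation.

\begin{proposition}
For every $\alpha$ we have $k(H^3,\alpha)=3$. More precisely, if $\ell'\ne\pm\ell$ and $t_1,t_2$ are any two distinct positive numbers, then $\ell$ is joined to $\ell'$ by two $\alpha$-helicoidal pieces of durations $t_1$ and $t_2$. Joining $\ell$ to $-\ell$ requires exactly three pieces.
\end{proposition}

\begin{proof}
Give $\mathfrak{sl}(2,\mathbb C)$ the complex bilinear form $(X,Y)=\frac12\operatorname{tr}XY$. A matrix with $(X,X)=1$ has eigenvalues $-1$ and $1$, and its eigenlines form an ordered pair of distinct points of $\mathbb CP^1=\partial H^3$. This identifies $\mathcal G$ with the quadric $(X,X)=1$. Reversing the orientation becomes $X\mapsto-X$, and the orientation preserving isometries act as $SO(3,\mathbb C)$.

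In the upper half space model, the screw motion $z\mapsto e^{\zeta t}z$ moves the geodesic from $-1$ to $1$ along an $\alpha$-helicoidal curve. Here $\zeta=1\pm i\alpha$, with the sign fixed by the orientation. The curve is
\[
t\mapsto\begin{pmatrix}0&e^{\zeta t}\\e^{-\zeta t}&0\end{pmatrix}.
\]
Applying $SO(3,\mathbb C)$, we see that the $\alpha$-helicoidal curves starting at $X$ are
\[
t\mapsto\cosh(\zeta t)X+\sinh(\zeta t)W,\qquad(W,W)=-1,\quad(X,W)=0 .
\]
Since $\operatorname{Re}\zeta=1$, we have $\sinh(\zeta t)\ne0$ for real $t\ne0$. Therefore one piece of duration $t>0$ joins $X$ to $Y$ if and only if $(X,Y)=\cosh(\zeta t)$. For the same reason, if $t_1,t_2\ge0$ and $c_j=\cosh(\zeta t_j)$, then
\begin{equation}\label{cosh}
c_1\ne-c_2,\qquad\text{and}\qquad c_1=c_2\ \text{ only if }\ t_1=t_2 .
\end{equation}

Let $Y\ne\pm X$, and let $t_1,t_2$ be positive and distinct. The solutions of $(Z,X)=c_1$, $(Z,Y)=c_2$ form a complex line $Z_o+\mu N$, where $N$ spans $\{X,Y\}^\perp$. On this line $(Z,Z)$ is a polynomial in $\mu$, and we claim that it is not constant. This is clear if $(N,N)\ne0$. Otherwise the plane spanned by $X$ and $Y$ is degenerate. Then $(X,Y)=\epsilon=\pm1$, we may take $N=Y-\epsilon X$, and $(Z_o,N)=c_2-\epsilon c_1\ne0$ by (\ref{cosh}). So some $Z$ on the line satisfies $(Z,Z)=1$, and it is the required intermediate geodesic.

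If at most two pieces joined $X$ to $-X$, the intermediate geodesic $Z$ would satisfy $c_1=(Z,X)=-c_2$ for some $t_1,t_2\geq0$, contradicting (\ref{cosh}). Finally, any piece of positive duration takes $X$ to a geodesic different from $\pm X$, and two more pieces then reach $-X$.
\end{proof}

\subsection{Dependence on the metric}

\begin{proposition}
For the metrics of Example \ref{examples} \emph{(c)}, the finite number $k((\mathbb R^3,g_\varepsilon),0)$ tends to infinity as $\varepsilon\to0$.
\end{proposition}

\begin{proof}
The Christoffel symbols of $g_\varepsilon$ are $O(\varepsilon)$ and vanish outside the unit ball. For small $\varepsilon$, the function $|x|^2$ has second derivative at least $1$ along every unit speed geodesic. So each geodesic spends a time at most $\sqrt8$ in the ball. Hence parallel transport along any geodesic segment changes the coordinate vector of a unit vector by at most $C\varepsilon$, with $C$ independent of $\varepsilon$ and of the segment.

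Let $\sigma$ be a straight line missing the ball. A chain of $n$ pieces of $0$-helicoidal curves from $[\sigma]$ to $-[\sigma]$ carries $\sigma'(0)$ to $-\sigma'(0)$ by parallel transport along a broken geodesic. This has at most $2n+1$ segments, lying alternately on rays and on axes. Thus $2\le(2n+1)C\varepsilon$.
\end{proof}

\end{document}
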